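# A short proof of the Pal–Khare–Hobert trace class theorem for generalized double Pareto shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal, Khare and Hobert (2017) proved that the two-block Gibbs sampler for linear regression with a generalized double Pareto prior is trace class, provided the design matrix has full column rank and the response is not in its column space. We prove this theorem in a few lines, for all values of the hyperparameters, by bounding the trace by a moment of one chi-square variable. We also give two short complements, each valid whenever the posterior is proper. The three-block sampler is not compact, which strengthens the same authors' result that it is not Hilbert-Schmidt. The two-block sampler is not compact if the design matrix lacks full column rank, so the theorem does not extend to the case $p>n$ that they left open.

**Keywords and phrases:** Bayesian shrinkage, data augmentation, generalized double Pareto prior, trace class operator, compact operator.

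## 1. Introduction

Suppose that a response $\mathbf y\in\mathbb R^n$ follows a normal linear model with $n\times p$ design matrix $X$, coefficient vector $\boldsymbol\beta$ and error variance $\sigma^2$. When $\boldsymbol\beta$ is believed to be nearly sparse, it is often given a prior that is a scale mixture of normals, and the posterior is explored by Gibbs sampling. The generalized double Pareto model of Armagan, Dunson and Lee (2013) is of this kind:

$$
\begin{aligned}
\mathbf y\mid\boldsymbol\beta,\sigma^2&\sim N_n(X\boldsymbol\beta,\sigma^2I_n), &
\boldsymbol\beta\mid\sigma^2,\boldsymbol\tau&\sim N_p(\mathbf 0,\sigma^2D_{\boldsymbol\tau}),\\
\tau_j\mid\lambda_j&\sim\text{Exp}(\lambda_j^2/2), &
\lambda_j&\sim\text{Gamma}(\zeta,\eta).
\end{aligned}\tag{1}
$$

Here $D_{\boldsymbol\tau}=\operatorname{diag}(\tau_1,\dots,\tau_p)$, the pairs $(\tau_j,\lambda_j)$ are independent, and $\lambda_j^2/2$ and $\eta$ are rates. The variance has the possibly improper prior density $(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$. Throughout, $\zeta,\eta>0$ and $\alpha,\xi\ge0$ are arbitrary.

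Write $u=(\boldsymbol\beta,\sigma^2)$ and $v=(\boldsymbol\tau,\boldsymbol\lambda)$. The symbol $\pi$ denotes posterior densities and probabilities, and conditioning on $\mathbf y$ is suppressed. The three-block sampler of Armagan, Dunson and Lee has transition density

$$
\tilde k(u,u')=\int\pi(\sigma'^2\mid\boldsymbol\beta',v)\,\pi(\boldsymbol\beta'\mid\sigma^2,v)\,\pi(v\mid u)\,dv. \tag{2}
$$

Pal, Khare and Hobert (2017), henceforth PKH, proposed the two-block sampler with transition density

$$
k(u,u')=\int\pi(u'\mid v)\,\pi(v\mid u)\,dv. \tag{3}
$$

Let $\tilde K$ and $K$ be the corresponding Markov operators. The main theorem of PKH says that $K$ is trace class if $X$ has full column rank and $\mathbf y$ is outside its column space. From it they deduce geometric ergodicity and an eigenvalue comparison with a sandwich algorithm. Their proof splits the trace into $2^p$ integrals and integrates out $\sigma^2$ in each. It then bounds a multivariate $t$ kernel by a product of univariate ones, using two forms of the AM-GM inequality, and ends with two propositions on $t$ moments and a determinant estimate.

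Related trace class results are known for the Bayesian lasso (Rajaratnam et al., 2019), the Normal-Gamma prior (Zhang, Khare and Xing, 2019) and group lasso priors (Jin and Tan, 2021). More recent work treats generalized inverse Gaussian mixtures (Awadelkarim et al., 2026) and Student-$t$ errors (Hamura, 2026); both papers also contain negative results for heavy-tailed models. These results concern models other than (1), and we know of no earlier proof of the PKH theorem besides the original.

The aim of this paper is to give a much simpler proof. We keep the outer plan of PKH, which is to extract an integrable function of $v$ and bound the remaining integral uniformly in $v$. A similar domination is used for the Pólya-Gamma sampler by Chakraborty and Khare (2017). What is new is the uniform bound, where almost all the work in the original proof lies. The hypotheses make $\|\boldsymbol\beta\|^2/\sigma^2$ at most a constant multiple of the penalized residual sum of squares divided by $\sigma^2$. Given $v$, the latter ratio has a chi-square law that does not depend on $v$. This observation replaces all the steps listed above, and the conditional law of $\boldsymbol\beta$ is never needed.

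Section 2 records two operator criteria. Section 3 proves the theorem and states the two complements. Section A derives the conditional densities. Sections B and C prove the complements and play no part in the main proof.

## 2. Trace class and compact operators

We work on $L^2(\pi)$, where $\pi$ is the posterior law of $u$. PKH use the subspace of mean zero functions. The choice does not affect the properties below, because both operators preserve that subspace and fix the constants. Trace class operators are Hilbert-Schmidt, and Hilbert-Schmidt operators are compact.

As in PKH, we use the standard fact that $K$ is trace class, with trace $I$, if

$$
I:=\iint\pi(u\mid v)\,\pi(v\mid u)\,du\,dv<\infty \tag{4}
$$

(see Qin, Hobert and Khare, 2019, Theorem 2). For completeness, here is the reason. By (3), $\langle Kf,g\rangle=E\{E[f\mid v]\,E[g\mid v]\}$, so $K$ is positive and self-adjoint. Put $r_v(u)=\pi(u\mid v)/\pi(u)$. Then $E[f\mid v]=\langle r_v,f\rangle$ and $I=E\|r_v\|^2$. If $I<\infty$, Parseval's identity gives, for any orthonormal basis $\{f_i\}$,

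$$
\sum_i\langle Kf_i,f_i\rangle=E\sum_i\langle r_v,f_i\rangle^2=I.
$$

The following form of the usual weak convergence test for compactness is needed only for the complements.

**Lemma 1** *Let $P$ be a Markov kernel with invariant law $\pi$. Suppose there are $\delta>0$ and sets $B_t$, $t\ge1$, such that $\pi(B_t)>0$, $\pi(B_t)\to0$ as $t\to\infty$, and $P(u,B_t)\ge\delta$ for all $u\in B_t$. Then $P$ is not compact on $L^2(\pi)$.*

*Proof:* The unit vectors $f_t=\mathbf 1_{B_t}/\sqrt{\pi(B_t)}$ tend weakly to zero, since $|\langle f_t,g\rangle|\le\|g\mathbf 1_{B_t}\|\to0$ for every $g\in L^2(\pi)$. Compactness would force $\|Pf_t\|\to0$, but $\langle Pf_t,f_t\rangle\ge\delta$. □

## 3. Properties of the two samplers

Put

$$
\boldsymbol\theta=\boldsymbol\beta/\sigma,\qquad
S=\|\mathbf y-X\boldsymbol\beta\|^2+\boldsymbol\beta^TD_{\boldsymbol\tau}^{-1}\boldsymbol\beta+2\xi,\qquad
\nu=n+p+2\alpha.
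$$

We need two of the full conditionals that define the samplers (see Section A). The first is $\sigma^2\mid\boldsymbol\beta,v\sim\text{Inverse-Gamma}(\nu/2,S/2)$, or equivalently

$$
S/\sigma^2\mid\boldsymbol\beta,v\ \sim\ \chi^2_\nu. \tag{5}
$$

The second is

$$
\pi(v\mid u)=q(v)\prod_{j=1}^p\Big(1+\frac{|\theta_j|}{\eta}\Big)^{\zeta+1}e^{-\theta_j^2/(2\tau_j)}, \tag{6}
$$

where the probability density $q$ is $\pi(v\mid u)$ at $\boldsymbol\beta=\mathbf 0$.

Let $P_X$ denote the orthogonal projection onto the column space of $X$. The next result is Theorem 1 of PKH, with an explicit bound added.

**Theorem 1** *Suppose that $p<n$, $\operatorname{rank}(X)=p$ and $\mathbf y^T(I_n-P_X)\mathbf y>0$. Then $K$ is trace class. Moreover, if $c$ is the smallest singular value of the $n\times(p+1)$ matrix $[X\ \ \mathbf y]$ and $W\sim\chi^2_\nu$, then*

$$
\operatorname{tr}K\le E\Big(1+\frac{\sqrt W}{c\eta}\Big)^{p(\zeta+1)}<\infty .
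$$

*Proof:* The hypotheses say that the columns of $[X\ \ \mathbf y]$ are linearly independent. Hence $c>0$, and

$$
S\ge\|\mathbf y-X\boldsymbol\beta\|^2\ge c^2(\|\boldsymbol\beta\|^2+1).
$$

Thus $|\theta_j|\le\sqrt{S/\sigma^2}\,/c$ for every $j$. Dropping the exponential factors in (6) gives

$$
\pi(v\mid u)\le q(v)\,h(S/\sigma^2),\qquad\text{where }h(w)=\Big(1+\frac{\sqrt w}{c\eta}\Big)^{p(\zeta+1)}.
$$

The law in (5) does not depend on $\boldsymbol\beta$, so $S/\sigma^2$ is also $\chi^2_\nu$ given $v$ alone. Therefore

$$
I\le\int q(v)\,E\big[h(S/\sigma^2)\,\big|\,v\big]\,dv=E\,h(W)\int q(v)\,dv=E\,h(W).
$$

This is finite because a chi-square variable has all positive moments. By (4), the proof is complete. □

**Remark 1** *If $\xi>0$, the assumption $\operatorname{rank}(X)=p$ alone suffices. Append the row $(0,\dots,0,\sqrt{2\xi})$ to $[X\ \ \mathbf y]$. The enlarged matrix has independent columns, and its smallest singular value $c>0$ satisfies $S\ge\|\mathbf y-X\boldsymbol\beta\|^2+2\xi\ge c^2(\|\boldsymbol\beta\|^2+1)$. The rest of the proof is unchanged.*

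The second theorem of PKH states that $\tilde K$ is not Hilbert-Schmidt. Section B proves the following stronger statement by a scaling argument.

**Theorem 2** *For any $n$, $p$ and $X$, if the posterior is proper, then $\tilde K$ is not compact. In particular, it is not Hilbert-Schmidt.*

PKH noted that their upper bound diverges when $X^TX$ is singular, and left open whether Theorem 1 holds for $p>n$. Section C shows that it does not.

**Theorem 3** *If $\operatorname{rank}(X)<p$ and the posterior is proper, then $K$ is not compact. In particular, it is not trace class.*

The posterior is proper if $\xi>0$ or $\mathbf y$ is outside the column space of $X$ (see Section A). Theorems 1 and 3 and Remark 1 therefore give a characterization.

**Corollary 1** *Suppose that $\xi>0$ or that $\mathbf y$ is outside the column space of $X$. Then the following are equivalent: $K$ is trace class; $K$ is compact; $\operatorname{rank}(X)=p$.*

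A non-compact operator can still have a spectral gap, so Theorems 2 and 3 do not decide whether those chains are geometrically ergodic.

## A. The conditional densities

Multiplying the densities in (1) by the prior for $\sigma^2$ gives

$$
\pi(u,v)\propto(\sigma^2)^{-\nu/2-1}e^{-S/(2\sigma^2)}\prod_{j=1}^p\lambda_j^{\zeta+1}\tau_j^{-1/2}e^{-\lambda_j^2\tau_j/2-\eta\lambda_j}. \tag{A.1}
$$

Suppose that $d:=\mathbf y^T(I_n-P_X)\mathbf y+2\xi>0$, as is the case in Theorem 1. The likelihood times the prior for $\sigma^2$ is then at most $(\sigma^2)^{-n/2-\alpha-1}e^{-d/(2\sigma^2)}$, which is integrable in $\sigma^2$. Since the prior for $(\boldsymbol\beta,v)$ given $\sigma^2$ is proper, so is the posterior.

As a function of $\sigma^2$, (A.1) is the Inverse-Gamma$(\nu/2,S/2)$ kernel. This is (5).

To normalize (A.1) in $v$, use the representation of the Laplace density as a normal mixture (Andrews and Mallows, 1974): for $\lambda>0$ and $\theta\in\mathbb R$,

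$$
\int_0^\infty\frac{\lambda}{\sqrt{2\pi\tau}}\,e^{-\lambda^2\tau/2-\theta^2/(2\tau)}\,d\tau=e^{-\lambda|\theta|}.
$$

Combining this with $\int_0^\infty\lambda^\zeta e^{-(\eta+|\theta|)\lambda}\,d\lambda=\Gamma(\zeta+1)(\eta+|\theta|)^{-\zeta-1}$ yields

$$
\pi(v\mid u)=\prod_{j=1}^p\frac{\{(\eta+|\theta_j|)\lambda_j\}^{\zeta+1}}{\Gamma(\zeta+1)\sqrt{2\pi\tau_j}}\exp\Big(-\frac{\lambda_j^2\tau_j}{2}-\eta\lambda_j-\frac{\theta_j^2}{2\tau_j}\Big). \tag{A.2}
$$

Dividing by the same expression at $\boldsymbol\theta=\mathbf 0$ gives (6).

For Sections B and C only, we also note that completing the square in (A.1) gives

$$
\boldsymbol\beta\mid\sigma^2,v\sim N_p(A^{-1}X^T\mathbf y,\ \sigma^2A^{-1}),\qquad A=X^TX+D_{\boldsymbol\tau}^{-1}. \tag{A.3}
$$

## B. Proof of Theorem 2

Let $g(u,v,u';\mathbf y,\xi)$ be the integrand in (2), given explicitly by (5), (A.2) and (A.3). For $t\ge1$, write $u_t=(t\boldsymbol\beta,t^2\sigma^2)$. The map $u\mapsto u_t$ fixes $\boldsymbol\theta$ and has Jacobian $t^{p+2}$. Rescaling the normal and inverse gamma densities shows that

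$$
t^{p+2}\,g(u_t,v,u'_t;\mathbf y,\xi)=g(u,v,u';\mathbf y/t,\xi/t^2).
$$

Let $B=[1,2]^{p+1}$ and $V=[1,2]^{2p}$. The function $g(u,v,u';s\mathbf y,s^2\xi)$ is continuous and positive on the compact set of $(u,v,u',s)\in B\times V\times B\times[0,1]$. This includes $s=0$, because $\boldsymbol\beta'^TD_{\boldsymbol\tau}^{-1}\boldsymbol\beta'>0$ keeps the inverse gamma parameter positive. Let $\delta>0$ be its minimum.

Put $B_t=\{u_t:u\in B\}$. Since $B$ and $V$ have unit volume, for every $u\in B$,

$$
\tilde K(u_t,B_t)\ge\int_B\int_V g(u,v,u';\mathbf y/t,\xi/t^2)\,dv\,du'\ge\delta.
$$

Also $0<\pi(B_t)\le\pi(\sigma^2\ge t^2)\to0$. Lemma 1 applies. □

## C. Proof of Theorem 3

Choose a unit vector $\mathbf z$ with $X\mathbf z=\mathbf 0$. For $t\ge1$, put $t_j=t$ if $z_j\ne0$, and $t_j=1$ otherwise. With constants $\varepsilon,M>0$ to be chosen, define

$$
\begin{aligned}
U_t&=\{u:\ \varepsilon t_j\le|\theta_j|\le Mt_j\text{ for all }j\},\\
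V_t&=\{v:\ t_j^2\le\tau_j\le2t_j^2\text{ and }1/t_j\le\lambda_j\le2/t_j\text{ for all }j\}.
\end{aligned}
$$

We show that each half-step of the sampler moves from one of these sets to the other with probability bounded below, uniformly in $t$.

Fix $v\in V_t$. By (A.3), given $(\sigma^2,v)$, the variable $\theta_j$ is normal with variance $(A^{-1})_{jj}$. The Cauchy-Schwarz inequality gives $w_j^2\le(A^{-1})_{jj}\,\mathbf w^TA\mathbf w$ for every $\mathbf w\in\mathbb R^p$.

- If $z_j\ne0$, take $\mathbf w=\mathbf z$. Since $\mathbf z^TA\mathbf z=\sum_iz_i^2/\tau_i\le t^{-2}$, we get $(A^{-1})_{jj}\ge z_j^2t^2$.
- If $z_j=0$, take the $j$th coordinate vector. We get $(A^{-1})_{jj}\ge1/\{(X^TX)_{jj}+1\}$.

Thus $(A^{-1})_{jj}\ge a^2t_j^2$ for all $j$, where $a>0$ depends only on $X$ and $\mathbf z$. The density of $\theta_j$ given $(\sigma^2,v)$ is therefore at most $1/(2at_j)$, and so

$$
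\pi(|\theta_j|<\varepsilon t_j\mid v)\le\varepsilon/a.
$$

Next, $\theta_j^2\le\tau_jS/\sigma^2\le2t_j^2S/\sigma^2$. Hence (5) and Markov's inequality give

$$
\pi(|\theta_j|>Mt_j\mid v)\le2\nu/M^2.
$$

With $\varepsilon=a/(4p)$ and $M^2=8p\nu$, a union bound yields

$$
\pi(U_t\mid v)\ge1/2\qquad\text{for all }v\in V_t. \tag{C.1}
$$

Now let $u\in U_t$ and $v\in V_t$. The $j$th factor of (A.2) is at least $\delta/t_j$, where

$$
\delta=\frac{\varepsilon^{\zeta+1}e^{-4-2\eta-M^2/2}}{2\sqrt\pi\,\Gamma(\zeta+1)}.
$$

The $j$th rectangle in $V_t$ has area $t_j$, so $\pi(V_t\mid u)\ge\delta^p$. Together with (C.1), this shows that $K(u,U_t)\ge\delta^p/2$ for all $u\in U_t$.

Finally, (C.1) gives $\pi(U_t)\ge\pi(V_t)/2>0$. For any $j$ with $z_j\ne0$, we have $\pi(U_t)\le\pi(|\theta_j|\ge\varepsilon t)\to0$. Lemma 1 applies. □
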